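\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\cco}{\overline{\operatorname{co}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Representability and the completely-$S$ condition for state-dependent maximal monotone differential inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask which differential inclusions can be written with a state-dependent maximal monotone operator whose Lipschitz constant in the state is less than one. On bounded admissible sets, they turn out to be exactly the state-dependent sweeping processes with an upper semi-continuous convex-valued perturbation. We characterize the cones that occur by a range condition of Minty type and by inequalities indexed by trees. For pointed cones on moving convex bodies in $\R^n$, trees with $n+3$ vertices suffice, and a representation exists if and only if a uniform version of the completely-$S$ condition of oblique reflection holds. Without convexity, no bound on the size of the trees is possible. As an application, the feedback of a complementarity Lur'e system with surjective output matrix and no feedthrough is representable exactly when its first Markov parameter is completely-$S$.
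\end{abstract}

\noindent{\bf Keywords} Differential inclusions, maximal monotone operators, state-dependent sweeping processes, oblique reflection, completely-$S$ matrices, Lur'e systems\\
{\bf AMS subject classifications} 34A60, 47H05, 47J22, 49J53, 90C33

\tableofcontents

\section{Introduction}
This paper concerns an inverse problem for the differential inclusions
\begin{equation}\label{main}
\left\{\begin{array}{l}
\dot x(t)\in f(t,x(t))-A_{t,x(t)}(x(t))\quad\text{a.e. } t\in[0,T],\\[1mm]
x(0)=x_0\in\dom A_{0,x_0},
\end{array}\right.
\end{equation}
in which every $A_{t,x}$ is a maximal monotone operator on $\R^n$. They were introduced by Le \cite{Le}. His existence theorem requires linear growth, and Lipschitz dependence of $A_{t,x}$ on $(t,x)$ in Vladimirov's pseudo-distance \cite{Vl}, with a constant $L_2<1$ in the state. When $A_{t,x}$ is the normal cone of a convex set $C(t,x)$, one recovers the state-dependent sweeping process of Kunze and Monteiro Marques \cite{KM98}. Later work treats, among other topics, coupled and second order systems \cite{BA}, asymptotic behavior \cite{ACL} and optimal control \cite{DMZ}.

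The hypotheses of \cite{Le} involve $A_{t,x}(z)$ for all $z$, but the inclusion sees only the diagonal
$$G(t,x):=A_{t,x}(x).$$
It is therefore natural to ask \emph{which set-valued maps $G$ are such diagonals}. We call them representable. They need not be monotone in any sense. For instance, let $K\subset\R^2$ be closed and convex and let $R_\alpha$ be the rotation by an angle $|\alpha|<\pi/2$. Then
$$R_\alpha N_K(x)=N_{C(x)}(x),\qquad C(x):=x+\cos\alpha\,R_\alpha(K-x),$$
and $C$ is Lipschitz with constant $|\sin\alpha|<1$. Thus state dependence can encode oblique reflection. Reformulations by translated sets are standard (see, e.g., \cite{ACL}), and passive Lur'e systems are put in the form (\ref{main}) in \cite{Le}. These are sufficient conditions. We know of no necessary and sufficient one, even for sweeping processes.

Our answer has three parts.
\begin{itemize}
\item A map with bounded domain is representable if and only if it has the form $N_{C(t,x)}(x)+F(t,x)$, where $C$ is a convex-valued contraction and $F$ is bounded, with closed graph and convex values (Theorem \ref{normal}).
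\item The fields of cones $N_{C(t,x)}(x)$ are characterized, without loss in the Lipschitz constants, by a range condition and by inequalities along trees (Theorem \ref{char}).
\item A field of pointed cones on a moving convex body is representable if and only if it is uniformly completely-$S$ (Theorem \ref{convex}). Neither the body nor the field has to be smooth. Trees with $n+3$ vertices decide the question here, whereas no bound suffices on nonconvex sets (Theorem \ref{nonconvex}).
\end{itemize}

The third part is the main result. The completely-$S$ condition comes from complementarity theory \cite{Co,CPS}. It governs the solvability of the Skorokhod problem in an orthant \cite{BE}, and a version for piecewise smooth domains is used in \cite{KW}. Existence of solutions under such conditions is thus not new. What we show is that this condition and the condition $L_2<1$ describe the same systems. The tree inequalities are modelled on Rockafellar's cyclic monotonicity \cite[Theorem 24.8]{Ro}. Trees were used before by Fefferman and Shvartsman \cite{FS} to construct Hausdorff-Lipschitz convex ``cores'' of set-valued maps, and Theorem \ref{char}(a) is a dual form of that idea.

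Section 2 fixes the notation and collects known facts. The normal form and the general characterization are proved in Section 3. Section 4 deals with convex admissible sets and contains the nonconvex counterexample. Sweeping processes and Lur'e systems are discussed in Section 5, and Section 6 concludes.

\section{Mathematical backgrounds}
We write $\ip\cdot\cdot$, $\|\cdot\|$ and $\ball$ for the Euclidean product, norm and closed unit ball. For a closed convex set $Q$, the symbols $\sigma_Q$, $N_Q$ and $\proj(\cdot,Q)$ denote its support function, its normal cone (empty outside $Q$) and the projection onto it. The Hausdorff distance is $d_H$, and the polar of a cone $E$ is $E^\circ$. We use the standard fact that $\Pi:=I-\proj(\cdot,Q)$ satisfies
\begin{equation}\label{firm}
\ip{\Pi z-\Pi z'}{z-z'}\ge\|\Pi z-\Pi z'\|^2 .
\end{equation}
Points of $\PP:=[0,T]\times\R^n$ are written $p=(t,x)$ and $q=(s,y)$, with indices if needed. Given $L_1\ge0$ and $0\le L_2<1$, we put
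$$|p-q|:=|t-s|+\|x-y\|,\qquad \varrho(p,q):=L_1|t-s|+L_2\|x-y\|.$$
Distances in $\PP$ refer to $|\cdot|$, and the distance to the empty set is $+\infty$.

For maximal monotone operators, $A^0(z)$ is the element of least norm in $A(z)$, and
$$\dis(A_1,A_2):=\sup\Big\{\frac{\ip{u_1-u_2}{z_2-z_1}}{1+\|u_1\|+\|u_2\|}:\ u_i\in A_i(z_i)\Big\}.$$

\begin{lemma}[\cite{Vl,KM97}]\label{vlad}
One has $d_H(\dom A_1,\dom A_2)\le\dis(A_1,A_2)$, with equality for normal cones. If $\dis(A_k,A)\to0$, $u_k\in A_k(z_k)$ and $(z_k,u_k)\to(z,u)$, then $u\in A(z)$.
\end{lemma}

\begin{definition}
A square matrix $R$ is \emph{completely-$S$} if, for every principal submatrix $R_{II}$, there is $\alpha\ge0$ with $R_{II}\alpha>0$ componentwise.
\end{definition}

\begin{lemma}[\cite{Co,CPS}]\label{lcp}
If $R$ is completely-$S$, then so is $R^T$, and the problem $0\le\lambda\perp w+R\lambda\ge0$ has a solution for every $w$. A matrix whose principal minors are all positive is completely-$S$.
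\end{lemma}

\begin{definition}
A \emph{cone field} is a map $\Gamma:\PP\rightrightarrows\R^n$ with nonempty domain whose nonempty values are convex cones containing $0$. It is \emph{closed} if its graph is closed, and \emph{pointed} if no value contains a line. Its admissible sets are $K(t):=\{x:\Gamma(t,x)\ne\emptyset\}$. It satisfies \emph{Minty's condition} if
\begin{equation}\label{M}
\operatorname{rge}(I+\Gamma(t,\cdot))=\R^n\quad\text{for all }t\in[0,T].\tag{M}
\end{equation}
A \emph{contraction} with constants $L_1\ge0$ and $0\le L_2<1$ is a map $C:\PP\rightrightarrows\R^n$ with nonempty closed convex values such that $d_H(C(p),C(q))\le\varrho(p,q)$. We set $\Gamma_C(t,x):=N_{C(t,x)}(x)$.
\end{definition}

\begin{lemma}\label{basic}
If $C$ is a contraction, then $\Gamma_C$ is a closed cone field satisfying \eqref{M}. If a cone field $\Gamma\subset\Gamma_C$ satisfies \eqref{M}, then $\dom\Gamma=\dom\Gamma_C$.
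\end{lemma}
\begin{proof}
Closedness follows from Lemma \ref{vlad}. Fix $t$ and $w$. The map $x\mapsto\proj(w,C(t,x))$ is continuous. It sends a large ball centered at $w$ into itself, because $d(w,C(t,x))\le d(w,C(t,w))+L_2\|x-w\|$. By Brouwer's theorem it has a fixed point $x$, and then $w-x\in\Gamma_C(t,x)$.

For the second claim, let $y\in C(t,y)$ and write $y=x+u$ with $u\in\Gamma(t,x)$. Then $x=\proj(y,C(t,x))$, so $\|u\|=d(y,C(t,x))\le L_2\|u\|$. Hence $u=0$ and $(t,y)\in\dom\Gamma$.
\end{proof}

\section{Representability of the right-hand side}
In this section we first reduce the problem to cone fields and then characterize these. The hypothesis of \cite{Le} reads as follows.

\begin{assumption}\label{A1}
The operators $A_p$, $p\in\PP$, are maximal monotone, and there are $L_1\ge0$, $0\le L_2<1$ and $c_A>0$ such that
$$\dis(A_p,A_q)\le\varrho(p,q),\qquad \|A_p^0(z)\|\le c_A(1+\|x\|+\|z\|)$$
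for all $p,q\in\PP$ and $z\in\dom A_p$.
\end{assumption}

A map $G:\PP\rightrightarrows\R^n$ is \emph{representable} if $G(t,x)=A_{t,x}(x)$ on all of $\PP$ for some family satisfying Assumption \ref{A1}. A \emph{perturbation} of a cone field $\Gamma$ is a map $F$ with closed graph, convex values, bounded range and $\dom F=\dom\Gamma$.

\begin{thm}[Normal form]\label{normal}
\emph{(a)} Let $G$ be representable. Then $C(p):=\dom A_p$ is a contraction and
$$G=\Gamma_C+F,\qquad F(p):=G(p)\cap c_A(1+2\|x\|)\ball .$$
If $\dom G$ is bounded, then $F$ is a perturbation of $\Gamma_C$.

\emph{(b)} Let $F$ be a perturbation of a closed cone field $\Gamma$. Then $\Gamma+F$ is representable if and only if $\Gamma=\Gamma_C$ for some contraction $C$. In that case the operators $A_p$ can be chosen to be subdifferentials.
\end{thm}
\begin{proof}
(a) Decompositions of this kind are classical for a single operator, see \cite[Theorem 25.6]{Ro}. By the growth bound, $\dom A_p$ is closed, hence convex. By Lemma \ref{vlad}, $C$ is a contraction and $F$ has closed graph. The values of $F$ are convex, and they are nonempty exactly when $x\in C(p)$. Maximality gives $\Gamma_C+F\subset G$.

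Suppose that some $u\in G(p)$ lies outside the closed convex set $\Gamma_C(p)+F(p)$. By separation, there is $w\in\Gamma_C(p)^\circ$ with $\ip uw>\sigma_{F(p)}(w)$. As $w$ is tangent to $C(p)$ at $x$, there are $\tau_k\downarrow0$ and $w_k\to w$ with $x+\tau_kw_k\in C(p)$. A subsequence of $v_k:=A_p^0(x+\tau_kw_k)$ converges to some $v\in F(p)$. Monotonicity gives $\ip{v_k-u}{w_k}\ge0$. Hence $\ip vw\ge\ip uw$, a contradiction.

(b) Necessity follows from (a) by comparing recession cones. Conversely, let $\Gamma=\Gamma_C$, and let the values of $F$ lie in $c_F\ball$. For $p\in\PP$, define
$$\varphi_p(z):=\sup\{\ip v{z-x}-|p-q|:\ q\in\dom F,\ v\in F(q)\}.$$
This function is convex and $c_F$-Lipschitz, and $|\varphi_{p_1}-\varphi_{p_2}|\le(c_F+1)|p_1-p_2|$ everywhere. Let $p\in\dom F$. Then $\varphi_p(x)=0$ and, since $F$ is bounded with closed graph,
$$\frac{\varphi_p(x+\tau w)}\tau=\sup_{v\in F(q)}\Big\{\ip vw-\frac{|p-q|}\tau\Big\}\longrightarrow\sigma_{F(p)}(w)\quad\text{as }\tau\downarrow0 .$$
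Thus $\partial\varphi_p(x)=F(p)$, and the subdifferentials $\tilde A_p:=N_{C(p)}+\partial\varphi_p$ have diagonal $\Gamma+F$. Their minimal sections are bounded by $c_F$.

Let $u_i=n_i+m_i$ with $n_i\in N_{C(p_i)}(w_i)$ and $m_i\in\partial\varphi_{p_i}(w_i)$, $i=1,2$. We have
\begin{align*}
\ip{n_1-n_2}{w_2-w_1}&\le(\|n_1\|+\|n_2\|)\varrho(p_1,p_2),\\
\ip{m_1-m_2}{w_2-w_1}&\le\varphi_{p_1}(w_2)-\varphi_{p_1}(w_1)+\varphi_{p_2}(w_1)-\varphi_{p_2}(w_2).
\end{align*}
Since $\|n_i\|\le\|u_i\|+c_F$, the constant $\mu:=2c_F(L_1+1)+2(c_F+1)$ satisfies
\begin{equation}\label{pre}
\ip{u_1-u_2}{w_2-w_1}\le(\|u_1\|+\|u_2\|)\varrho(p_1,p_2)+\mu|p_1-p_2| .
\end{equation}
To reduce $\mu$ without changing the diagonal, we shrink each operator around $x$:
$$A_p(z):=\tilde A_p\Big(x+\frac{z-x}\theta\Big),\qquad\theta:=\frac1{1-L_2+\mu}\in(0,1).$$
These are subdifferentials with the same diagonal and the same bound on the minimal sections. If $u_i\in A_{p_i}(z_i)$, then $z_i=(1-\theta)x_i+\theta w_i$ with $u_i\in\tilde A_{p_i}(w_i)$. From (\ref{pre}) and the identity $1-\theta+\theta L_2=\theta\mu$ we get
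$$\dis(A_{p_1},A_{p_2})\le\theta(L_1+\mu)|t_1-t_2|+\theta\mu\|x_1-x_2\| .$$
As $\theta\mu<1$, Assumption \ref{A1} holds.
\end{proof}

\begin{remark}
The choice $C\equiv\R^n$ shows that every bounded upper semi-continuous map on $\PP$ with nonempty compact convex values is representable. No smallness is needed.
\end{remark}

It remains to recognize the fields $\Gamma_C$.

\begin{definition}
A \emph{loaded tree} for a cone field $\Gamma$ is a finite tree with a root $o$ in which each vertex $v$ has a position $p_v=(t_v,x_v)\in\PP$ and a load $u_v\in\Gamma(p_v)\cup\{0\}$. The \emph{flux} $U_v$ is the sum of the loads of $v$ and its descendants. The parent of $v\ne o$ is denoted by $v'$. The \emph{tree inequalities} with constants $L_1,L_2$ require that
\begin{equation}\label{T}
\sum_v\ip{u_v}{x_o-x_v}\le\sum_{v\ne o}\|U_v\|\,\varrho(p_v,p_{v'})\tag{T}
\end{equation}
for every loaded tree with $p_o\in\dom\Gamma$.
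\end{definition}

The left-hand side of \eqref{T} equals $\sum_{v\ne o}\ip{U_v}{x_{v'}-x_v}$. For $p\in\PP$ and $u\in\R^n$, we put
$$h(p,u):=\inf\Big\{\sum_v\ip{u_v}{x_v}+\sum_{v\ne o}\|U_v\|\varrho(p_v,p_{v'})\Big\},$$
where the infimum is over the loaded trees with $p_o=p$ and $U_o=u$, and $\inf\emptyset=+\infty$. Let $\bar h(p,\cdot)$ be the lower semi-continuous hull of $h(p,\cdot)$.

\begin{thm}[Characterization]\label{char}
Let $\Gamma$ be a cone field, $L_1\ge0$ and $0\le L_2<1$.

\emph{(a)} $\Gamma\subset\Gamma_C$ for a contraction $C$ with these constants if and only if \eqref{T} holds.

\emph{(b)} $\Gamma=\Gamma_C$ for such a contraction if and only if \eqref{M} and \eqref{T} hold and
\begin{equation}\label{sat}
\bar h(p,u)>\ip ux\quad\text{whenever }p\in\dom\Gamma\text{ and }u\notin\Gamma(p).
\end{equation}

\emph{(c)} If $\Gamma$ is closed and pointed, then \eqref{M} and \eqref{T} alone imply that $\Gamma=\Gamma_C$ for a contraction with constants $L_1+\varepsilon$ and $L_2+\varepsilon$, for any $\varepsilon\in(0,1-L_2)$.
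\end{thm}
\begin{proof}
(a) Condition \eqref{T} says that $h(p,u)\ge\ip ux$ for all $p\in\dom\Gamma$ and all $u$. Suppose that $\Gamma\subset\Gamma_C$. The function $\sigma_{C(p)}$ is sublinear and satisfies $\sigma_{C(q)}\le\sigma_{C(p)}+\varrho(p,q)\|\cdot\|$. Moreover $\sigma_{C(p_v)}(u_v)=\ip{u_v}{x_v}$ at each vertex of a loaded tree. Induction from the leaves gives
\begin{equation}\label{largest}
\sigma_{C(p)}\le\bar h(p,\cdot).
\end{equation}
Since $x\in C(p)$ for $p\in\dom\Gamma$, we obtain \eqref{T}.

Conversely, assume \eqref{T}. Scaling the loads shows that $h(p,\cdot)$ is positively homogeneous. Attaching a tree to a new unloaded root at $q$ gives
$$h(q,u)\le h(p,u)+\|u\|\varrho(p,q).$$
Taking $q\in\dom\Gamma$, we see that $h(p,u)\ge\ip uy-\|u\|\varrho(p,q)$ for every $p$. Attaching two trees to a new root at $p$ shows that $h(p,\cdot)$ is subadditive. Hence $\bar h(p,\cdot)$ is the support function of a nonempty closed convex set $C^*(p)$. The above inequalities pass to $\bar h$. So $C^*$ is a contraction with constants $L_1,L_2$, and $x\in C^*(p)$ for $p\in\dom\Gamma$. If $u\in\Gamma(p)$, the tree with one vertex gives $\bar h(p,u)\le\ip ux$. This means that $u\in\Gamma_{C^*}(p)$.

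(b) Necessity follows from Lemma \ref{basic}, (a) and (\ref{largest}). Conversely, \eqref{M} gives $\dom\Gamma_{C^*}=\dom\Gamma$ by Lemma \ref{basic}, and (\ref{sat}) gives $\Gamma_{C^*}\subset\Gamma$ on this set.

(c) For $a\in\ball$, let $Y_a$ be the set of $p$ such that $\ip au\ge0$ for some unit vector $u\in\Gamma(p)$. This set is closed. Put
$$\chi_a(p):=\min\{1,d(p,Y_a)\},\qquad D(p):=\cco\{\chi_a(p)a:\ a\in\ball\}.$$
The sets $D(p)$ are compact, contain $0$ and satisfy $d_H(D(p),D(q))\le|p-q|$. For $p\in\dom\Gamma$, we have $\chi_a(p)>0$ exactly when $a$ lies in the interior of $\Gamma(p)^\circ$. This interior is nonempty because $\Gamma(p)$ is pointed, so $N_{D(p)}(0)=\Gamma(p)$. The contraction $C:=C^*+\varepsilon D$ therefore satisfies
$$\Gamma_C(p)=N_{C^*(p)}(x)\cap N_{D(p)}(0)=\Gamma(p)\quad\text{for }p\in\dom\Gamma .$$
The two domains coincide by Lemma \ref{basic}.
\end{proof}

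\begin{remark}
Theorems \ref{normal} and \ref{char} describe all representable maps with bounded domain. In particular, suppose that $\dom G$ is bounded and no value of $G$ contains a line. Then $G$ is representable if and only if $G=\Gamma+F$, where $F$ is a perturbation of a closed cone field $\Gamma$ that satisfies \eqref{M}, and \eqref{T} for some $L_1\ge0$ and $L_2<1$.
\end{remark}

\section{Convex admissible sets and the completely-$S$ condition}
We now show that, on convex sets, the tree inequalities reduce to a local geometric condition. Let $\Delta\in[0,+\infty]$ be the diameter of $\bigcup_tK(t)$.

\begin{definition}\label{US}
A cone field $\Gamma$ is \emph{uniformly completely-$S$} if there is $c\in(0,1]$ with the following property. Whenever $\Gamma(p)$ contains a nonzero vector and $r$ is a real number with $0<r\le c\Delta$, there is a unit vector $\nu$ such that
\begin{align}
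\ip\nu{z-x}&\le r/c&&\text{for all }z\in K(t),\label{S1}\\
\ip\nu u&\ge c\|u\|&&\text{for all }u\in\Gamma(p')\text{ with }|p'-p|\le r.\label{S2}
\end{align}
\end{definition}

In words, at each scale some approximate outer normal makes a uniformly acute angle with all nearby cones. The next lemma is the main step.

\begin{lemma}\label{key}
Let $\Gamma$ be uniformly completely-$S$. Suppose that the sets $K(t)$ are nonempty, closed and convex, with $d_H(K(t),K(s))\le\kappa|t-s|$. Then there is $M\ge1$ such that every $q=(s,y)\in\dom\Gamma$ admits an $M$-Lipschitz map $\Psi_q:\R^n\to\R^n$ with $\Psi_q(y)=0$ and
\begin{align}
\ip{\Psi_q(x)-\Psi_q(x')}{x-x'}&\ge\tfrac12\|x-x'\|^2&&\text{for all }x,x',\label{mono}\\
\ip{\Psi_q(x)}u&\ge(\|x-y\|-M|t-s|)\|u\|&&\text{for all }u\in\Gamma(t,x).\label{sign}
\end{align}
\end{lemma}
\begin{proof}
We add to $x-y$ finitely many corrections that are large along $\Gamma$ and almost monotone.

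Choose unit vectors $a_1,\dots,a_J$ such that every unit vector lies within $c/4$ of one of them. Define
\begin{align*}
E_j&:=\R_+\big(a_j+\tfrac c4\ball\big),\qquad Q_j(t):=\overline{K(t)+E_j^\circ},\qquad \Pi_j^t:=I-\proj(\cdot,Q_j(t)),\\
Z_j&:=\{p\in\PP:\ \ip{a_j}u<\tfrac{3c}4\|u\|\text{ for some }u\in\Gamma(p)\}.
\end{align*}
Each $E_j$ is a closed convex cone. Since $Q_j(t)+E_j^\circ=Q_j(t)$, the values of $\Pi_j^t$ lie in $E_j$. If $w=\tau(a_j+b)$ with $\tau\ge0$ and $\|b\|\le c/4$, then $\|w\|\le2\tau$. It follows that
\begin{equation}\label{acute}
\ip wu\ge\tfrac c4\|w\|\|u\|\quad\text{for }w\in E_j,\ p\notin Z_j,\ u\in\Gamma(p).
\end{equation}
Put $\varepsilon_0:=c$ and, for $0\le k<J$,
$$\beta_k:=\frac{c\,\varepsilon_k}{8J^2},\qquad\varepsilon_{k+1}:=\frac{c\,\beta_k\varepsilon_k}4,\qquad\Lambda_k:=\frac2{J^2\beta_k^2}.$$
Fix $q$. The functions $\delta_j(p):=\min\{d(p,Z_j),\|x-y\|\}$ are $1$-Lipschitz. We set
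$$W_{jk}(t,x):=\Pi_j^t\big(x+\beta_k\delta_j(t,x)a_j\big),\qquad
\Psi_q(x):=x-y+\sum_{j=1}^J\sum_{k=0}^{J-1}\Lambda_kW_{jk}(s,x),$$
and $M:=1+(\kappa+2)J\sum_k\Lambda_k$. Each $W_{jk}(s,\cdot)$ is $2$-Lipschitz, so $\Psi_q$ is $M$-Lipschitz. Also $\Psi_q(y)=0$, because $\delta_j(q)=0$ and $y\in Q_j(s)$.

\emph{Monotonicity.} Let $w:=W_{jk}(s,x)-W_{jk}(s,x')$. By (\ref{firm}),
$$\ip w{x-x'}\ge\|w\|^2-\beta_k\|w\|\|x-x'\|\ge-\tfrac14\beta_k^2\|x-x'\|^2 .$$
There are $J^2$ terms and $\Lambda_k\beta_k^2/4=1/(2J^2)$. This proves (\ref{mono}).

\emph{A lower bound for every term.} Let $u\in\Gamma(p)$. We claim that
\begin{equation}\label{each}
\ip{W_{jk}(s,x)}u\ge\Big(\frac c4\|W_{jk}(p)\|-(\kappa+1)|t-s|\Big)\|u\| .
\end{equation}
Indeed, $\|\Pi^t_jz\|=d(z,Q_j(t))$, so the norms of $W_{jk}(s,x)$ and $W_{jk}(p)$ differ by at most $(\kappa+1)|t-s|$. If $p\notin Z_j$, the claim follows from (\ref{acute}). If $p\in Z_j$, then $\delta_j(p)=0$ and $x\in Q_j(t)$. Hence $W_{jk}(p)=0$, and the claim follows from the Cauchy--Schwarz inequality.

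\emph{One term is large.} Suppose that $u\ne0$ and $\ell:=\|x-y\|>0$. As $\ell\le\Delta$, Definition \ref{US} provides unit vectors $\nu_0,\dots,\nu_J$ at $p$ for the radii $\varepsilon_0\ell>\dots>\varepsilon_J\ell$. Two of them, say $\nu_k$ and $\nu_l$ with $k<l$, lie within $c/4$ of the same $a_j$.

By (\ref{S2}) for $\nu_k$, no point of $Z_j$ lies within $\varepsilon_k\ell$ of $p$. Hence $\delta_j(p)\ge\varepsilon_k\ell$. Since $\nu_l\in E_j$, inequality (\ref{S1}) for $\nu_l$ extends from $K(t)$ to $Q_j(t)$:
$$\ip{\nu_l}{z-x}\le\varepsilon_{k+1}\ell/c=\tfrac14\beta_k\varepsilon_k\ell\quad\text{for all }z\in Q_j(t).$$
Together with $\ip{\nu_l}{a_j}\ge3/4$, this gives
$$\|W_{jk}(p)\|=d\big(x+\beta_k\delta_j(p)a_j,\,Q_j(t)\big)\ge\tfrac34\beta_k\varepsilon_k\ell-\tfrac14\beta_k\varepsilon_k\ell=\tfrac12\beta_k\varepsilon_k\ell .$$
By the choice of the constants, $\frac c4\Lambda_k\|W_{jk}(p)\|\ge2\ell$.

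Summing (\ref{each}) with the weights $\Lambda_k$, we obtain $\ip{\Psi_q(x)}u\ge(-\ell+2\ell-M|t-s|)\|u\|$. This is (\ref{sign}). If $u=0$ or $\ell=0$, then (\ref{sign}) follows from (\ref{each}) alone.
\end{proof}

\begin{lemma}\label{glue}
Let $\Gamma$ be a cone field, $X$ a closed convex set containing every $K(t)$, and $M'\ge1$. Suppose that each $q\in\dom\Gamma$ admits an $M'$-Lipschitz map $\Phi_q:[0,T]\times X\to\R^n$ such that $\Phi_q(q)=0$, each $\Phi_q(t,\cdot)$ satisfies \eqref{mono} on $X$, and $\ip{\Phi_q(p)}u\ge0$ for all $u\in\Gamma(p)$. Then $\Gamma\subset\Gamma_C$ for some contraction $C$.
\end{lemma}
\begin{proof}
Let $\pi:=\proj(\cdot,X)$, $\theta:=1/(2M'^2)$ and $g_q(t,x):=\pi x-\theta\Phi_q(t,\pi x)$. These maps are $\theta M'$-Lipschitz in $t$. In $x$ they are Lipschitz with constant
$$(1-\theta+\theta^2M'^2)^{1/2}=(1-\theta/2)^{1/2}<1.$$
Thus $C(p):=\cco\{g_q(p):q\in\dom\Gamma\}$ is a contraction. For $p\in\dom\Gamma$ we have $x=g_p(p)\in C(p)$. Moreover $\ip u{g_q(p)-x}\le0$ for all $q$ and all $u\in\Gamma(p)$.
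\end{proof}

\begin{assumption}\label{A2}
The cone field $\Gamma$ is closed and pointed. The sets $K(t)$ are compact and convex with nonempty interior, and $d_H(K(t),K(s))\le\kappa|t-s|$. For $x\in K(t)$, one has $\Gamma(t,x)\ne\{0\}$ exactly when $x\in\partial K(t)$.
\end{assumption}

\begin{thm}[Convex admissible sets]\label{convex}
Let Assumption \ref{A2} hold and let $F$ be a perturbation of $\Gamma$. The following are equivalent.

\noindent$(i)$ $\Gamma+F$ is representable.

\noindent$(ii)$ $\Gamma=\Gamma_C$ for some contraction $C$.

\noindent$(iii)$ For some $L_1\ge0$ and $0\le L_2<1$, \eqref{T} holds for all trees with at most $n+3$ vertices.

\noindent$(iv)$ $\Gamma$ is uniformly completely-$S$.
\end{thm}
\begin{proof}
Theorems \ref{normal} and \ref{char} give $(i)\Leftrightarrow(ii)\Rightarrow(iii)$. We prove $(iii)\Rightarrow(iv)\Rightarrow(ii)$.

\medskip\noindent
$(iii)\Rightarrow(iv)$: For $x\in\partial K(t)$ and $r>0$, let $V(p,r)$ be the convex hull of all unit vectors in the cones $\Gamma(p')$ with $|p'-p|\le r$. There are $r_1,c_1>0$, independent of $p$, such that $\|w\|\ge c_1$ on $V(p,r)$ for $r\le r_1$. Otherwise Carath\'eodory's theorem and compactness would give a vanishing convex combination of unit vectors in a single cone $\Gamma(\bar p)$, contrary to pointedness.

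Let $r\le r_1$, $y\in K(t)$ and $w\in V(p,r)$. Write $w=\sum_{i=0}^n\alpha_iu_i$ as a convex combination of unit vectors $u_i\in\Gamma(p_i)$ with $|p_i-p|\le r$. Consider the tree whose leaves are placed at the $p_i$ with loads $\alpha_iu_i$. They have a common unloaded parent at $p$, which is joined to an unloaded root at $(t,y)$. Then \eqref{T} yields
$$\ip w{y-x}\le(L_1+2)r+L_2\|w\|\|y-x\| .$$
Put
$$c_2:=\frac{2(L_1+2)}{(1-L_2)c_1^2},\qquad c_3:=\frac{(1-L_2)c_1}4,\qquad\tau:=c_2r,\qquad\eta:=\|x+\tau w-y\| .$$
We have $\ip w{y-x}\ge\tau\|w\|^2-\eta\|w\|$ and $\|y-x\|\le\tau\|w\|+\eta$. Therefore
$$2\eta\|w\|\ge(1-L_2)\tau\|w\|^2-(L_1+2)r\ge\tfrac12(1-L_2)\tau\|w\|^2 ,$$
so $\eta\ge c_3\tau$. The convex sets $x+\tau V(p,r)$ and $K(t)$ are thus at distance at least $c_3\tau$. Hence there is a unit vector $\nu$ with
$$\ip\nu{x+\tau w-y}\ge c_3\tau\quad\text{for all }w\in V(p,r),\ y\in K(t).$$
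It follows that $\ip\nu{y-x}\le c_2r$. Taking $y=x$ gives $\ip\nu w\ge c_3$. So $(iv)$ holds with $c:=\min\{c_3,1/c_2,r_1/\Delta\}$.

\medskip\noindent
$(iv)\Rightarrow(ii)$: By Theorem \ref{char}(c), it suffices to prove \eqref{T} and \eqref{M}. Let $\Psi_q$ be given by Lemma \ref{key}, and let $X$ be a closed ball containing every $K(t)$.

For each $s$, choose $y_s$ in the interior of $K(s)$. The set of $p$ for which $\Gamma(p)$ contains a unit vector is closed and does not contain $(s,y_s)$. By (\ref{sign}), a positive multiple $e_s$ of $\Psi_{(s,y_s)}$ therefore satisfies $\ip{e_s(x)}u\ge\|u\|$ for all $u\in\Gamma(t,x)$ with $t$ near $s$. A finite Lipschitz partition of unity on $[0,T]$ gives a map $e(t,x)=\sum_i\omega_i(t)e_{s_i}(x)$. It is Lipschitz on $[0,T]\times X$ and monotone in $x$, and $\ip{e(p)}u\ge\|u\|$ for all $u\in\Gamma(p)$. The maps
$$\Phi_q(t,x):=\Psi_q(x)+M|t-s|\,e(t,x),\qquad q=(s,y),$$
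satisfy the hypotheses of Lemma \ref{glue}. Now \eqref{T} follows from Theorem \ref{char}(a).

Suppose that \eqref{M} fails. Then there are $t$ and $w$ such that $w-x\notin\Gamma(t,x)$ for all $x\in K(t)$. Since $\Gamma(t,x)$ is closed and pointed, there is a vector $a$ such that
$$\ip a{w-x}<0,\qquad\ip au>0\ \text{ for all unit vectors }u\in\Gamma(t,x).$$
The same $a$ works near $x$. A partition of unity gives a continuous map $a(\cdot)$ on $K(t)$ with these properties, and this map has no zero. At each $x\in\partial K(t)$, both $a(x)$ and $e_t(x)$ have positive product with a nonzero vector of $\Gamma(t,x)$. So the linear homotopy between them has no zero on $\partial K(t)$, and they have the same Brouwer degree on the interior of $K(t)$. But $e_t$ is strongly monotone and vanishes at $y_t$, so its degree is $1$. This is a contradiction.
\end{proof}

\begin{example}\label{smooth}
Let $K=\{x:h_i(x)\le0,\ 1\le i\le m\}$ be compact, where the $h_i$ are convex, of class $C^1$, and all negative at some point. Let $I(x)$ be the set of active indices, let the $\gamma_i$ be continuous vector fields, and put $\Gamma(t,x):=\sum_{i\in I(x)}\R_+\gamma_i(x)$ for $x\in K$. Suppose that the matrix
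$$\big(\ip{\gamma_i(x)}{\nabla h_j(x)}\big)_{i,j\in I(x)}$$
is completely-$S$ at every boundary point. Then $\Gamma$ is representable.

Indeed, at each boundary point some vector has positive product with all active $\gamma_i$, which gives Assumption \ref{A2}. Suppose that Definition \ref{US} fails with $c=1/k$ at $x_k$, for a radius $r_k\le\Delta/k$. Along a subsequence, $x_k\to\bar x$, and the set $I$ of indices active somewhere in $K\cap(x_k+r_k\ball)$ is constant. Then $I\subset I(\bar x)$. Choose $\alpha\ge0$ for the corresponding principal submatrix at $\bar x$. For $j\in I$ and $z\in K$, convexity gives $\ip{\nabla h_j(x_k)}{z-x_k}\le-h_j(x_k)=O(r_k)$. So, for large $k$, the normalization of $\sum_{j\in I}\alpha_j\nabla h_j(x_k)$ satisfies (\ref{S1}) and (\ref{S2}) with a fixed $c>0$. This is a contradiction.
\end{example}

Convexity is essential in Theorem \ref{convex}.

\begin{thm}[Nonconvex admissible sets]\label{nonconvex}
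There is a time-independent, closed and pointed cone field on a compact set $K\subset\R^3$ that satisfies \eqref{M} and is not representable, although for each $m$ there is $L_2<1$ such that \eqref{T} holds, with $L_1=0$, for all trees with at most $m$ vertices.
\end{thm}
\begin{proof}
Let $z_j$, $j\in\mathbb Z/4\mathbb Z$, be the vertices of a regular tetrahedron with unit edges centered at $0$. They lie in the interior of $\ball$. Put $d_j:=z_{j+1}-z_j$ and $\gamma_j:=2d_j-d_{j-1}$. With respect to $(z_{j-1},z_j,z_{j+1},z_{j+2})$, the point $z_j+\tau\gamma_j$ has barycentric coordinates $(\tau,1-3\tau,2\tau,0)$. Hence the four half-lines $z_j+\R_+\gamma_j$ are pairwise disjoint.

Let $O_j$ be an open circular cone with vertex $z_j$ and direction $\gamma_j$. We take these cones so thin that the sets $\Sigma_j:=\overline{O_j}\cap\ball$ are pairwise disjoint and $\ip{\gamma_j}x>0$ on $\Sigma_j\cap\partial\ball$. On $\Sigma:=\partial\ball\cup\bigcup_j\Sigma_j$, choose a continuous field $\gamma$ with $\gamma=\gamma_j$ on $\Sigma_j$ and $\ip{\gamma(x)}x>0$ on $\partial\ball$. Define
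$$K:=\ball\setminus\bigcup_jO_j,\qquad\Gamma(x):=\R_+\gamma(x)\text{ on }K\cap\Sigma,\qquad\Gamma(x):=\{0\}\text{ on }K\setminus\Sigma .$$
This field is closed and pointed. A cone of fixed opening with vertex $x$ and direction $\gamma(x)$ meets $K$ only at $x$. So there is $L<1$ such that
\begin{equation}\label{pair}
\ip u{y-x}\le L\|u\|\|y-x\|\quad\text{for }u\in\Gamma(x),\ y\in K.
\end{equation}

\emph{Minty's condition.} Moving from a point of $O_j\cap\ball$ in the direction $-\gamma_j$, one reaches $\partial O_j$ before leaving $\ball$. So such a point lies in $\operatorname{rge}(I+\Gamma)$. By Example \ref{smooth} for the ball and Lemma \ref{basic}, every point outside $\ball$ has the form $x+\tau\gamma(x)$ with $x\in\partial\ball$ and $\tau>0$. If $x\in O_j$, we move $x$ backwards as before.

\emph{Long trees.} Consider a path with vertices at $z_0,z_1,\dots,z_k$ (indices modulo $4$), all at the same time, rooted at the last one. Give the $i$-th vertex the load $2^i\gamma_i$ for $i<k$. Its flux is $2^{i+1}d_i-d_{-1}$, so \eqref{T} implies
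$$\sum_{i<k}(2^{i+1}-1)\le L_2\sum_{i<k}(2^{i+1}+1).$$
Letting $k\to\infty$ gives $L_2\ge1$. Hence $\Gamma$ is not representable.

\emph{Trees of bounded size.} Call a vector $U$ \emph{outgoing at $z$} if either $z\in\Sigma_j$ and $U$ is a positive multiple of $\gamma_j$, or $\|z\|\ge1$ and $\ip Uz>0$. Outgoing vectors are nonzero, and nonzero loads are outgoing. A sum of vectors outgoing at $z$ is outgoing at $z$. If $U$ is outgoing at $z$ and $\tau>0$, then $z+\tau U\notin K$ and $U$ is outgoing at $z+\tau U$.

Suppose that the assertion fails for some $m$. Then there is a sequence of loaded trees of one fixed shape, with roots in $K$, such that
\begin{equation}\label{extremal}
\sum_{v\ne o}\ip{U_v}{x_{v'}-x_v}=1,\qquad\sum_{v\ne o}\|U_v\|\|x_{v'}-x_v\|\to1 .
\end{equation}
Projecting the vertices onto $\ball$ fixes the root and the loaded vertices. It thus preserves the first sum and does not increase the second. So we may assume that all positions converge, and that each vertex is either always loaded or never loaded. Call an edge long if its endpoints have different limits. The fluxes on long edges are bounded. By (\ref{extremal}), along a subsequence they converge to nonnegative multiples of $\lim(x_{v'}-x_v)$.

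Deleting the long edges splits the tree into clusters, each with a single limit position $z$. In a cluster not containing the root, the total load converges, being the flux that leaves it minus the fluxes that enter it. The directions of its loads all tend to that of $\gamma(z)$. So these loads are bounded, and we may assume that they converge. Induction from the leaves now gives an alternative for each such cluster. Either all limit loads in it and in its descendants vanish, or the limit flux leaving it is outgoing at $z$. The limit position of the root lies in $K$, so the first case holds for every cluster adjacent to that of the root.

Thus all loads outside the cluster of the root tend to zero. Removing them changes both sums in (\ref{extremal}) by $o(1)$. The directions of the remaining loads have a common limit. So each $\|U_v\|$ is at least $1-o(1)$ times the sum of the norms of the loads that compose it. By the triangle inequality and (\ref{pair}),
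$$1+o(1)=\sum_v\ip{u_v}{x_o-x_v}\le L\sum_v\|u_v\|\|x_o-x_v\|\le L+o(1),$$
which is impossible.
\end{proof}

\section{Applications to sweeping processes and Lur'e systems}
We return to the two classes of systems treated in \cite{Le}.

\subsection{Sweeping processes with oblique reflection}
Let $\Gamma$ satisfy Assumption \ref{A2}, and consider
\begin{equation}\label{oblique}
\dot x(t)\in f(t,x(t))-\Gamma(t,x(t)),\qquad x(0)\in K(0).
\end{equation}
By Theorem \ref{convex}, the reflection term is that of a state-dependent sweeping process with $L_2<1$ exactly when it is uniformly completely-$S$. In that case, if $f$ is continuous with linear growth, \cite[Theorem 3.1]{Le} applies and gives a Lipschitz solution of (\ref{oblique}).

The uniqueness and Lyapunov theorems of \cite{Le} require in addition that $G$ be hypo-monotone on bounded sets. This means that, for each $r>0$, there is $k_r$ with
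\begin{equation}\label{hypo}
\ip{u_1-u_2}{x_1-x_2}\ge-k_r\|x_1-x_2\|^2\quad\text{for }u_i\in G(t,x_i),\ x_i\in r\ball .
\end{equation}
This requirement excludes all oblique reflection and all nonconvex admissible sets.

\begin{thm}[Rigidity]
Let $G=\Gamma_C+F$ be representable, as in Theorem \ref{normal}(a), and let \eqref{hypo} hold. Then each $K(t)$ is closed and convex, and $\Gamma_C(t,\cdot)=N_{K(t)}$.
\end{thm}
\begin{proof}
In (\ref{hypo}), replace $u_1$ by $u_1+\tau u$ with $u\in\Gamma_C(t,x_1)$, and let $\tau\to\infty$. We get $\ip u{x_2-x_1}\le0$ for all $x_2\in K(t)$. Hence $\Gamma_C(t,\cdot)\subset N_{\cco K(t)}$. By \eqref{M} and Minty's theorem, $\Gamma_C(t,\cdot)$ is maximal monotone. So the inclusion is an equality, and the domains agree.
\end{proof}

\subsection{Complementarity Lur'e systems}
Let $B\in\R^{n\times m}$, let $H\in\R^{m\times n}$ be surjective, and let $b:[0,T]\to\R^m$ be Lipschitz. The Lur'e system
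$$\dot x=f(t,x)+B\lambda,\qquad0\le\lambda\perp Hx+b(t)\ge0,$$
has the form (\ref{oblique}) with
$$\Gamma(t,x):=\{-B\lambda:\ 0\le\lambda\perp Hx+b(t)\ge0\}.$$
For zero feedthrough, the passivity hypothesis of \cite{Le} is $PB=H^T$ with $P$ symmetric positive definite. It forces $HB$ to be symmetric positive definite. The exact condition for representability is much weaker.

\begin{thm}[Lur'e systems]\label{lure}
The map $\Gamma$ is representable if and only if $R:=HB$ is completely-$S$.
\end{thm}
\begin{proof}
Choose a Lipschitz function $\xi$ with $H\xi(t)=b(t)$. The substitution $x\mapsto x+\xi(t)$ preserves closedness. It also preserves the class of fields $\Gamma_C$, as one sees by passing from $C(t,x)$ to $C(t,x+\xi(t))-\xi(t)$. When $b=0$, the graph of $\Gamma$ is a finite union of polyhedra, hence closed. By Theorem \ref{normal}(b), we may therefore assume that $b=0$, and we must decide when $\Gamma=\Gamma_C$. We omit $t$ from the notation.

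Suppose that $\Gamma=\Gamma_C$, and let $I$ be a nonempty set of indices. Choose $y$ with $(Hy)_i=0$ for $i\in I$ and $(Hy)_i=1$ otherwise. Choose $w$ with $Hw=(1,\dots,1)^T$. By \eqref{M}, for $\tau>0$ we can write $y-\tau w=x+u$, where $u=-B\lambda$ and $0\le\lambda\perp Hx\ge0$. Since $y\in C(y)$,
$$\|u\|=d(y-\tau w,C(x))\le\tau\|w\|+L_2\|y-x\|\le2\tau\|w\|+L_2\|u\| .$$
Hence $x\to y$ as $\tau\to0$, and $\lambda$ is supported in $I$ for small $\tau$. For $i\in I$ we have $0\le(Hx)_i=-\tau+(R\lambda)_i$. Thus $R_{II}\lambda_I>0$.

Conversely, let $R$ be completely-$S$. By Lemma \ref{lcp}, for each nonempty $I$ there is $\alpha^I\ge0$, supported in $I$, with $(R^T\alpha^I)_i\ge1$ for $i\in I$. Put $\nu^I:=-H^T\alpha^I\ne0$. If $\lambda\ge0$ is supported in $I$, then
\begin{equation}\label{lureS}
\ip{\nu^I}{-B\lambda}=\ip{R^T\alpha^I}\lambda\ge\|\lambda\|\ge\|B\lambda\|/\|B\| .
\end{equation}
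In particular, $\Gamma$ is pointed. Given $x\in K$ with $\Gamma(x)\ne\{0\}$ and $r>0$, take $I:=\{i:(Hx)_i\le\|H\|r\}$. All multipliers at points of $x+r\ball$ are supported in $I$, so (\ref{lureS}) applies to them. For $z\in K$,
$$\ip{\nu^I}{z-x}\le\ip{\alpha^I}{Hx}\le r\|H\|\sum_i\alpha^I_i .$$
There are finitely many sets $I$, so $\Gamma$ is uniformly completely-$S$.

Since $\Gamma$ does not depend on time, we may use (\ref{sign}) with $t=s$. Thus the maps $\Phi_q(t,x):=\Psi_q(x)$ of Lemma \ref{key} satisfy the hypotheses of Lemma \ref{glue} with $X=\R^n$, and \eqref{T} holds. Given $w\in\R^n$, Lemma \ref{lcp} provides $\lambda$ with $0\le\lambda\perp Hw+R\lambda\ge0$. Then $x:=w+B\lambda$ satisfies $w-x\in\Gamma(x)$, so \eqref{M} holds. We conclude by Theorem \ref{char}(c).
\end{proof}

The following example shows that linear translations of a fixed set, as in the Introduction, do not suffice for Theorem \ref{lure}.

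\begin{example}
Let $n=m=3$, let $H$ be the identity, $b=0$ and
$$B=R=\begin{pmatrix}1&4&-2\\-6&1&0\\0&-2&1\end{pmatrix}.$$
One principal minor equals $25$ and the others equal $1$. So $\Gamma=RN_{\R^3_+}$ is representable.

Suppose that $\Gamma=\Gamma_C$ for a contraction $C(x)=Q+x-\Xi x$, where $\Xi$ is a matrix. The set $\{x:\Xi x\in Q\}=\R^3_+$ contains no line, so $\Xi$ is invertible and $\Gamma_C=\Xi^{-T}N_{\R^3_+}$. Comparing the two fields on the faces of the orthant gives $\Xi^TR=\operatorname{diag}(\mu_1,\mu_2,\mu_3)$. Let $u=-R\lambda$ with $0\ne\lambda\ge0$. Then $\sigma_{C(x)}(u)=\ip u{x-\Xi x}$. Comparing $x=u$ with $x=0$ gives
$$0<(1-L_2)\|u\|^2\le\ip u{\Xi u}=\sum_i\mu_i\lambda_i(R\lambda)_i .$$
The choices $\lambda=(1,1,0)$, $(0,1,1)$ and $(1,0,1)$ yield $\mu_1>\mu_2>\mu_3>\mu_1$, which is absurd.
\end{example}

\section{Conclusion}
We have characterized the right-hand sides with bounded admissible set that come from state-dependent maximal monotone operators with $L_2<1$. They are perturbed state-dependent sweeping processes, and the only obstruction lies in their recession cones. For pointed cones on convex bodies, and for the complementarity systems of Section 5.2, this obstruction is exactly the failure of a completely-$S$ condition. On nonconvex sets it may be visible only on arbitrarily large trees. We do not know whether trees of bounded size suffice on convex sets when the cones contain lines.

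\end{document}
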